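# A Central Limit Theorem for the Number of Pivot Steps of Borgwardt's Simplex Algorithm on Gaussian Problems with m/n → α > 2

Claude

*Autonomous unpublished manuscript*

**Introduction:** The probabilistic analysis of the simplex algorithm explains its speed by average values. How the running time of a single large problem is distributed around the average is much less understood. We study this question in the model of Borgwardt (1982, 1987). There the data of the linear programming problem (LPP)

$$\max_{x\in X}v^Tx,\qquad X:=\{x\in\mathbb R^n\mid a_i^Tx\le1,\ i=1,\dots,m\},\tag{1}$$

are independent and rotationally symmetric, with identically distributed $a_i$. Borgwardt proved that the projection of $X$ onto an independent plane has on average at most

$$Cn^3m^{1/(n-1)}\tag{2}$$

vertices. He later lowered $n^3$ to $n^2$ (Borgwardt 1999).

His complete simplex algorithm works dimension by dimension. Let LPP$_k$ be problem (1) restricted to the first $k$ variables, with domain $X_k\subset\mathbb R^k$ and optimal vertex $x^k$. Stage $k$ starts at $(x^{k-1},0)$, which lies on an edge of $X_k$. It follows the shadow vertex path

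$$t\mapsto\operatorname{argmax}\{v^Tx\mid x\in X_k,\ x_k=t\}$$

in the improving direction until it reaches $x^k$. The algorithm stops if it meets an improving ray. Let $S_k$ be the number of vertices visited in stage $k$, with $S_k=0$ after a stop. Then

$$T:=S_2+\dots+S_n$$

is the number of pivot steps needed to solve (1) from scratch. Other conventions for starting the stages change $T$ by $O(m)$, which will not matter.

Shamir (1987) asked for the higher moments and the distribution of pivot counts. Küfer (1993) estimated the variance of the phase II count, averaged over the objectives, for fixed $n$ and $m\to\infty$. Bonnet et al. (2022) proved concentration of the shadow size for Poisson data on the sphere when $m\ge2^{Cn^3}$. The bounds of smoothed analysis, from Spielman and Teng (2004) to Bach and Huiberts (2025), concern expectation values. For Gaussian data with $m$ proportional to $n$, the limit of the optimal value is known (Stojnic 2024), as are the empirical laws of the solutions of related problems (Zhang and Li 2026). I know of no earlier limit distribution for a pivot count in Borgwardt's model with growing dimension.

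This paper determines the limit distribution of $T$ for Gaussian data and $m/n\to\alpha\in(2,\infty)$. It is normal, with mean of order $n^2$ and fluctuations of exact order $n^{3/2}$. No averaging over objectives is involved.

## Main results:

Throughout, $v,a_1,\dots,a_m$ are independent standard normal vectors, $n\to\infty$ and $m/n\to\alpha\in(2,\infty)$. The value $2$ is the threshold above which (1) has an optimum with high probability. Let $Z$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$. Define $h_k>0$ by $1-\Phi(h_k)=k/m$.

**Theorem 1:** *Let $D_n:=\sqrt{\pi/2}\;\mathrm E|T-\mathrm ET|$. Under the above assumptions:*

i) $\displaystyle\frac{T-\mathrm ET}{D_n}\to Z$ *in distribution.*

ii) *There is $C=C(\alpha)$ with $C^{-1}n^{3/2}\le D_n\le Cn^{3/2}$ for large $n$.*

iii) $\displaystyle \mathrm ET\sim\frac{m^2}{\sqrt2\,\pi^2}\bigl(1-\Phi(\sqrt2\,h_n)\bigr).$

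**Remark on theorem 1:** The scale $D_n$ comes from the mean absolute deviation, because very rare long paths are controlled in $L^1$ only. We do not prove that $D_n^2\sim\mathrm{Var}(T)$, or that $D_n/n^{3/2}$ converges. The theorem concerns the complete algorithm, not Küfer's phase II variable.

In place of a Chebychev bound, we obtain the asymptotic probability of a relative deviation.

**Corollary:** *The numbers $c_n:=\mathrm ET/(\sqrt nD_n)$ stay between two positive constants, and for every $a>0$*

$$\mathrm P\Bigl(\Bigl|\frac T{\mathrm ET}-1\Bigr|>\frac a{\sqrt n}\Bigr)=2\bigl(1-\Phi(c_na)\bigr)+o(1).$$

To first order, the cost of a stage can be read off from its solution. Put

$$b_k:=\frac m\pi\varphi(h_k),\qquad\omega_k:=\sqrt k\,\frac{|x^k_k|}{|x^k|}.$$

If LPP$_k$ is unbounded, use $(v_1,\dots,v_k)$ in place of $x^k$.

**Theorem 2:** *The $\omega_k$ are independent, and $\omega_k\to|Z|$ in distribution as $k\to\infty$. For $n^{1/3}\le k\le n$,*

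$$S_k=b_k\omega_k+\Delta_k+\Delta_k',\qquad\|\Delta_k\|_2\le Cn,\quad\|\Delta_k'\|_1\le C.$$

*For every $\varepsilon>0$ we have $\|\Delta_k\|_2=o(n)$ uniformly in $k\ge\varepsilon n$.*

**Remark on theorem 2:** Theorem 1 does not follow from this. All stages use the same data, so even errors of order $\sqrt n$ per stage can add up to $n^{3/2}$. We have to identify these errors and show that their sum is asymptotically normal, jointly with $\sum b_k\omega_k$.

## Proofs of the theorems—auxiliary results:

Lemmata 1 to 4 treat a single stage. They convert its pivot count into a path length, in the spirit of Kelner and Spielman (2006). Lemma 5 writes the rotation invariant part of $S_k$ as a Gaussian divergence. Lemmata 6 and 7 sum over the stages.

By (2), the stages $k<n^{1/3}$ contribute $O(n^{4/3})$ to $\mathrm ET$, so we discard them. We use the following conventions.

- $a\lesssim b$ means $|a|\le C(1+\ln(m/k))^Cb$. If $a_k\lesssim1$, then $\sum_{k\le\varepsilon n}|a_k|\le C\sqrt\varepsilon\,n$.
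- *In the bulk* means uniformly for $\varepsilon n\le k\le n$, with $\varepsilon$ fixed. Constants may then depend on $\varepsilon$.
- An event is *rare* if its probability is smaller than every power of $1/n$.
- $|\cdot|$ is the Euclidean norm, also for matrices.

On a Gaussian space, $J_d$ is the projection onto the $d$-th Wiener chaos, $P_s=\sum e^{-sd}J_d$ is the Ornstein–Uhlenbeck semigroup, and $\delta$ is the adjoint of $\nabla$. We need the standard relations (Nourdin and Peccati 2012)

$$\|J_d\delta V\|_2^2\le d\,\|J_{d-1}V\|_2^2,\qquad P_s\delta=e^{-s}\delta P_s,\tag{3}$$

$$\mathrm{Cov}(G,F)=\mathrm E\Bigl\langle\int_0^\infty e^{-s}P_s\nabla G\,ds,\ \nabla F\Bigr\rangle.\tag{4}$$

A sequence of vector-valued functions is *tame* if it differs by $o(1)$ in $L^2$ from uniformly bounded functions $U$ that have Lipschitz constant $o(1)$ and satisfy $\lim_{s\to0}\limsup_n\|U-P_sU\|_2=0$. Linear combinations and the operator $\int e^{-s}P_s\,ds$ preserve tameness.

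Let $M$ be the matrix with rows $v,a_1,\dots,a_m$, and let $M_k$ consist of its first $k$ columns. Until the end of lemma 5 we work in $\mathbb R^k$ and write $v,A,X$ for the data of LPP$_k$. Its primal solution, dual solution, value and optimal basis are $x^*,y^*,z^*,B$. For feasible $x\ne0$ put

$$h:=\frac1{|x|},\quad\nu:=hx,\quad\sigma_j:=1-a_j^Tx,\quad p_j:=\frac{\varphi(h)\,\Phi(a_j^T\nu)}{\Phi(h)\,\varphi(a_j^T\nu)}\in[0,1].$$

A star marks the values at $x^*$. Finally let

$$\beta_k^2:=\mathrm E\bigl((Z-h_k)^2\mid Z>h_k\bigr),\qquad z_k:=\sqrt{k(1-\beta_k^2)}\,/h_k.$$

Since $\alpha>2$, we have $1/C\le h_k\lesssim1$ and $\beta_k\le1-1/C$.

The formula for $z^*$ in the first lemma is known in the bulk (Stojnic 2024). We also need stability of the solutions.

**Lemma 1:** *For a sufficiently large constant $R$, the following holds outside a rare event.*

i) *$X\subset\{|x|\le R\}$, $|y^*|\le R$ and $z^*\sim z_k$.*

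ii) *In the bulk, $h^*=h_k+o(1)$, and all $x\in X$ with $v^Tx\ge(1-o(1))z_k$ lie within $o(1)$ of $x^*$.*

*Moreover, in the bulk, $x^*,\nu^*,y^*,p^*/\sqrt n,\mathbf 1_B/\sqrt n$ and their tensor products, set to zero on the rare event, are tame.*

**Proof:** We use Gordon's inequality in the form of Thrampoulidis et al. (2015). For compact ranges, continuous $\psi$ and independent standard normal vectors $g,g'$,

$$\mathrm P\bigl(\min_x\max_y[y^TAx+\psi(x,y)]<0\bigr)\le2\,\mathrm P\bigl(\min_x\max_y[\,|x|g^Ty+|y|g'^Tx+\psi(x,y)]\le0\bigr).$$

Apply it, given $v$, to $|(Ax-\mathbf 1)_+|$ and to $|A^Ty-v|+h_k\mathbf 1^Ty$, writing the norms as maxima. The comparison expressions are at least

$$|(|x|g-\mathbf 1)_+|-|g'^Tx|\qquad\text{and}\qquad\bigl||y|g'-v\bigr|-|y|\,|(-g-h_k\mathbf 1)_+|.$$

Let $\eta=n^{-1/10}$, and let $x_\perp$ be the part of $x$ orthogonal to $v$. By Gaussian concentration, outside a rare event, all $|x|\le R$ and all $y\ge0$ satisfy

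$$k^{-1/2}|(Ax-\mathbf 1)_+|\ge\bigl(\tfrac mk\mathrm E(|x|Z-1)_+^2\bigr)^{1/2}-|x_\perp|-\eta,\tag{5}$$

$$k^{-1/2}\bigl(|A^Ty-v|+h_k\mathbf 1^Ty\bigr)\ge\sqrt{1+|y|^2}-\beta_k|y|-\eta(1+|y|).\tag{6}$$

For (6), exhaust the orthant by compact sets. We may also assume $\|M_k\|_{op}\le C\sqrt n$ and $|v|=\sqrt k(1+O(\eta))$.

As $m/(2k)\ge1+1/C$, inequality (5) excludes feasible points of norm $R$ when $R$ is large. For feasible $x$ it gives $(v^Tx)^2/k\le\gamma(|x|)+C\eta$, where

$$\gamma(r):=r^2-\tfrac mk\mathrm E(rZ-1)_+^2,\qquad\gamma'(r)=2r\bigl(1-\tfrac mk(1-\Phi(1/r))\bigr).$$

The function $\gamma$ has its maximum $z_k^2/k$ at $1/h_k$. The function $\sqrt{1+r^2}-\beta_kr$ has minimum $h_kz_k/\sqrt k$ and grows linearly. So (6) and $\mathbf 1^Ty^*=z^*$ give i).

In the bulk both extrema are uniformly nondegenerate. For $\tau\ge C\eta$ consider the convex sets

$$\{|x|\le R:\ |(Ax-\mathbf 1)_+|\le\tau\sqrt k,\ v^Tx\ge z_k-\tau\sqrt k\},$$
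$$\{y\ge0,\ |y|\le R:\ |A^Ty-v|\le\tau\sqrt k,\ \mathbf 1^Ty\le z_k+\tau\sqrt k\}.$$

By (5) and (6), the norm on each set is within $C\tau^{1/2}$ of the extremal radius. By the parallelogram law, each set has diameter at most $C\tau^{1/4}$. This gives ii).

The solutions for another matrix $M_k'$ outside the rare event lie in these sets if

$$\tau=C\bigl(\eta+\|M_k-M_k'\|_{op}/\sqrt n\bigr).$$

So $x^*,\nu^*,y^*$ and $p^*/\sqrt n$ change by at most $C\tau^{1/4}$.

Given $v$, $B$ and the basic rows, the other rows are independent normal vectors conditioned on $\sigma_j^*>0$. Thus, outside a rare event, at most $Cn\sigma$ of them have $\sigma_j^*\le\sigma$, for all $\sigma\ge n^{-1/2}$. Hence

$$\#(B'\setminus B)\le Cn(\sigma+\tau^{1/2}\sigma^{-2}).$$

With $\sigma=\tau^{1/6}$, each function $U$ listed in the lemma satisfies $|U(M_k)-U(M_k')|\le C\tau^{1/12}$.

This gives the condition on $U-P_sU$. It also gives $|U(M_k)-U(M_k')|\le o(1)(1+|M_k-M_k'|)$. Restrict $U$ to a maximal $1$-separated set of non-exceptional matrices, extend it by Kirszbraun's theorem, and project the values onto a ball. The result is the required Lipschitz approximation. □

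By symmetry we may replace the $k$-th coordinate direction by an independent standard normal vector $u$. Then $S_k$ counts the vertices on the path $\Gamma$ formed by

$$x(t):=\operatorname{argmax}\{v^Tx\mid x\in X,\ u^Tx=t\},$$

with $t$ between $0$ and $t^*:=u^Tx^*$. Also $\omega_k=\sqrt k\,h^*|t^*|/|u|$.

Put $c=v\cos\theta+u\sin\theta$ and $\dot c=dc/d\theta$. A *shadow edge with angle $\theta$* is an edge of $X$ that maximizes $c$. Up to endpoints, and also in the unbounded case, $\Gamma$ consists of the points of shadow edges with $|\theta|<\pi/2$ and $\theta\,u^Tx<0$. On an edge with unit direction $w$ and length element $d\ell$ put

$$\zeta:=w^T\dot c,\quad\xi:=\nu^T\dot c,\quad\rho:=w^T\nu,\quad w^\circ:=w-\rho\nu.$$

Then $d\Sigma:=|\zeta|d\ell$ is the arc length of the convex curve $(v^Tx,u^Tx)$, and $|dt|=\cos\theta\,d\Sigma$ on $\Gamma$. Since $u=c\sin\theta+\dot c\cos\theta$, membership in $\Gamma$ means

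$$\theta\in\Theta:=\text{the interval between $0$ and }-\arctan(\xi/c^T\nu).\tag{7}$$

Apply lemma 1 to a fine grid of angles. Outside a rare event, the convex curve is then asymptotically a circle of radius $z_k$, and along $\Gamma$

$$|x|\le R,\qquad|t|\le\ln n,\qquad v^Tx\sim c^Tx\sim z_k,\qquad\theta=o(1).\tag{8}$$

In the bulk, $\Gamma$ therefore lies within $o(1)$ of $x^*$.

For fixed $A$, define a measure $\mu(dc,dx)$ as a sum over the edges of $X$. Each edge contributes length on the edge, times surface measure on its normal cone weighted by the normal density. Rice's formula reads

$$\mathrm E_{u,v}\int_{\text{shadow edges}}G\,d\ell=\int d\theta\int\mu(dc,dx)\;\mathrm E_{\dot c}\bigl(|\zeta|G\bigr).\tag{9}$$

On the right $\dot c$ is standard normal. So $\zeta$ and $\xi$ are standard normal there, with correlation $\rho$.

Let $\Gamma_0:=\Gamma\cap\{|x|\le2R\}$. For $f\ge0$ not depending on $\dot c$ or $\theta$, put

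$$[f]:=\mathrm E_A\int_{|x|\le2R}f\,\min(1,1/c^T\nu)\,d\mu.$$

By (7) and (9), for fixed $a>-2$ and $q\ge0$,

$$\mathrm E\int_{\Gamma_0}f\,|\zeta|^a(1+|\zeta|+|\xi|)^q\,d\ell\asymp[f].\tag{10}$$

The number of pivot steps per unit length will turn out to be

$$\kappa(h,\rho):=(m-k+1)\frac{h\varphi(h)}{2\Phi(h)}\,\mathrm E\bigl|\rho h+\sqrt{1-\rho^2}\,Z\bigr|\le Cn.$$

With $\kappa(h):=\kappa(h,0)$ we have $|\kappa(h,\rho)-\kappa(h)|\le C\kappa(h)(1+h^2)\rho^2$.

**Lemma 2:**

i) *For every $q$, the integral $\int_{\Gamma_0}(1+|\zeta|+|\xi|)^qd\ell$ is bounded in $L^{5/2}$.*

ii) $[\kappa(h)(1+h^2)\rho^2]\le C\ln^2n$.

**Proof:** i) Under (8), $\Sigma(\Gamma_0)\le2|t^*|$. By convexity, $\Sigma(\Gamma_0)\le C(|u|+|v|)$ always. So $\Sigma(\Gamma_0)$ is bounded in every $L^p$, and $[1]\le C$. For $5/2<a<3$, Hölder's inequality gives

$$\int_{\Gamma_0} G\,d\ell\le\Sigma(\Gamma_0)^{1-1/a}\Bigl(\int_{\Gamma_0} G^a|\zeta|^{1-a}d\ell\Bigr)^{1/a}.$$

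For the integrand $G$ of i), the last integral has bounded mean by (10).

ii) Fix $c$ and the $k-1$ rows defining an edge. Write their line as $x_0+sw$ with $x_0\perp w$, so that $\rho=sh$. A point of the line satisfies the remaining constraints with probability $W(s)=\Phi(h)^{m-k+1}$, and

$$-sW'=\sqrt{2\pi}\,\kappa(h)\rho^2W.$$

The weight $f(s)=\min(1,|x|/c^Tx)$ satisfies $(sf)'\le2f$, because $c^Tx$ is constant on the line. Integrate by parts over $|x|\le2R$. The boundary terms are nonpositive, so $[\kappa(h)\rho^2]\le[1]$. Finally, $\kappa(h)h^2\le\kappa(h)\ln^2n+1$. □

**Lemma 3:** *Rare events contribute $O(1)$ to $\mathrm ES_k$, and*

$$S_k=\int_{\Gamma_0}\kappa(h,\rho)\,d\ell+O_{L^2}(n^{0.97})+O_{L^1}(1).$$

**Proof:** *a) Regularization.* Let $\Gamma^j$ be the path of the problem without row $j$. A slack constraint does not affect optimality, so

$$\Gamma\cap\{\sigma_j>0\}=\Gamma^j\cap\{\sigma_j>0\}.\tag{11}$$

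At each vertex one constraint becomes tight and, except at $x^*$, one is released. Hence

$$\Bigl|S_k-\tfrac12\sum_j\#\bigl(\Gamma^j\cap\{\sigma_j=0\}\bigr)\Bigr|\le\tfrac12.\tag{12}$$

Let $m'=\lfloor(m+2n)/2\rfloor$. Summing over bases, the expected number of shadow vertices with $|x|>R$ is at most

$$\Phi(1/R)^{m-m'}\prod_{m'<l\le m}\frac l{l-k}$$

times the expected shadow size for $m'$ rows. Each factor $l/(l-k)$ is at most $2-1/C$. So this number is exponentially small if $R$ is large.

On $\Gamma_0$, replace the level $0$ in (12) by an average over the levels in $(0,\eta_0)$, where $\eta_0\asymp n^{-6}$. This gives

$$N:=\frac1{2\eta_0}\sum_j\int_{\Gamma_0}1(0<\sigma_j<\eta_0)\,|a_j^Tw|\,d\ell.$$

The contribution of a segment of $\Gamma^j\cap\{|x|\le2R\}$ changes only if an endpoint has $\sigma_j\in[0,\eta_0]$. Given $\Gamma^j$, this has probability at most $C\eta_0$. By (2), $\mathrm E|S_k-N|\le1$ for large $n$. By lemma 2, $\|N\|_2$ is polynomial in $n$. The first claim follows.

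*b) A stationary parametrization.* Fix $u,v$, and let $\mathrm{pr}$ be the projection onto their span. Let $e(\vartheta)$ run through its unit circle, with $e(0)\perp u$ and $v^Te(0)>0$. Let $x=x[\vartheta]\in X$ maximize $r$ subject to $\mathrm{pr}\,x=re(\vartheta)$. In this proof, dots on $e,r,x,g$ are derivatives in $\vartheta$.

Put $g=Ae$ and $\dot g=A\dot e$, and let $A^\perp$ be the remaining columns of $A$ in the rotating frame. In this frame $x$ depends only on $(g,A^\perp)$. Differentiating the $k-1$ tight constraints shows that $\dot x$ is affine in $\dot g$ and that each $a_j^T\dot x$ is linear in $\dot g$. It also gives $\dot r=-r\,y^T\dot g$, where the dual solution satisfies $y\ge0$ and $\mathbf 1^Ty=r$.

Let $\iota$ be the indicator that $x$ exists, $|x|\le2R$ and $r\ge z_k/(2\sqrt k)$. We claim

$$\mathrm E(\iota|\dot x|^2)\le Ck.\tag{13}$$

Indeed, $\mathrm E_{\dot g}|\mathrm{pr}\,\dot x|^2\le C$ when $\iota=1$. The Cauchy–Schwarz inequality and the equivalence of Gaussian moments then give

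$$\mathrm E_{\dot g}|\dot x|^2\le C\,\mathrm E_{\dot g}\bigl(|\dot x|^2/|\mathrm{pr}\,\dot x|\bigr).$$

Integrating over $\vartheta$ bounds the left side of (13) by $C\,\mathrm E\int|\mathrm{pr}\,w|^{-1}d\ell$, taken over the shadow edges within $|x|\le2R$. Here $|\mathrm{pr}\,w|=|\zeta|/|\dot c_\perp|$, where $\dot c_\perp$ is the part of $\dot c$ orthogonal to $c$. By (9), the bound is at most $Ck\,\mathrm E\int|\mathrm{pr}\,w|\,d\ell\le Ck\cdot4\pi R$. This proves (13).

For $\eta\le\eta_1:=n^{-0.9}$ define

$$\lambda_\eta:=\frac\iota{2\eta}\sum_j1(0<\sigma_j<\eta)\,|a_j^T\dot x|,\qquad\lambda:=\iota\,\kappa(h,\rho)|\dot x|.$$

The tight rows determine $x$ and $\dot x$. Given these rows, the others are independent and conditioned on $\sigma_j>0$. The conditional mean and variance of $\lambda_\eta$ yield

$$\|\lambda_\eta-\lambda\|_2\le C\sqrt k\,\bigl(n\eta+\sqrt{n/\eta}\bigr).\tag{14}$$

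*c) Passing from $\eta_0$ to $\eta_1$.* We use a form of velocity averaging, cf. Golse et al. (1988). Write $F_\tau$ for $F(g,\dot g,A^\perp)$ evaluated at $\vartheta=\tau$, and put $\|F\|_\bullet^2:=\|F\|_2^2+\|\nabla_{\dot g}F\|_2^2$. The chain rule gives

$$\sin\tau\,\nabla_gF_\tau=\cos\tau\,\nabla_{\dot g}F_\tau-(\nabla_{\dot g}F)_\tau.$$

Integrate by parts in $g$, and then back in $\dot g$. For every field $V$ in the domain of $\delta_g$ we get

$$|\mathrm E(\delta_gV\cdot F_\tau)|\le2\|V\|_\bullet\|F\|_\bullet/|\sin\tau|.\tag{15}$$

This holds first for smooth $F$, and then by approximation.

Let $\psi$ be the tent function on $[0,2]$ with slopes $\pm\frac12$. Take

$$F=\lambda_\eta-\lambda_{2\eta},\qquad V_j=\frac\iota{2r}\,\psi(\sigma_j/\eta)\,|a_j^T\dot x|.$$

The function $V_j$ can be computed from the problem without row $j$. So it is Lipschitz in $g_j$, and $\partial\sigma_j/\partial g_j=-r$ on its support. Therefore

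$$|\delta_gV-F|\le\frac\iota r\sum_j1(0<\sigma_j<2\eta)\bigl(|g_j||a_j^T\dot x|+|\dot x|\bigr).$$

Use the conditional independence again, together with the linearity of $a_j^T\dot x$ in $\dot g$. This gives

$$\|\delta_gV-F\|_2\lesssim\sqrt k\,n^{0.1},\qquad\|V\|_\bullet\lesssim\sqrt{kn\eta},$$
$$\|F\|_\bullet\le C\|\lambda_\eta+\lambda_{2\eta}\|_2\le C\sqrt k\,(n+\sqrt{n/\eta}).$$

So the right side of (15) is $\lesssim kn^{1.05}/|\tau|$ for $|\tau|\le1$. Its left side is also bounded by a power of $n$. For an interval $I$ of length $k^{-1/2}n^{-0.1}$, integration over $I\times I$ gives $\|\int_IF\,d\vartheta\|_2\le Cn^{0.73}$.

Choose $\eta_1/\eta_0$ to be a power of two. Sum over the $O(\ln n)$ dyadic levels, and use (14) at $\eta_1$. We obtain

$$\Bigl\|\int_I(\lambda_{\eta_0}-\lambda)\,d\vartheta\Bigr\|_2\le Cn^{0.85}.$$

Outside a rare event, $\iota=1$ on $\Gamma$, and $\Gamma$ corresponds to an interval starting at $0$ within $|\vartheta|\le k^{-1/2}n^{0.01}$. Cover this range by $O(n^{0.11})$ intervals $I$. Both rates are nonnegative, so the last, incomplete interval adds an error of at most $\max_I\int_I\lambda$. By (13), this maximum has $L^2$ norm $O(n^{0.055+0.9})$. The total error is $O(n^{0.96})$. □

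Next we show that the edges of $\Gamma$ are mostly orthogonal to each other. This fixes the ratio between the length of $\Gamma$ and the length of its projection.

**Lemma 4:** *In the bulk, the following quantities tend to zero in probability:*

$$\ell(\Gamma)-\sqrt{2/\pi}\,|t^*|,\qquad\int_\Gamma\rho^2d\ell,\qquad\int_\Gamma\int_\Gamma(w^{\circ T}w'^\circ)^2\,d\ell\,d\ell'.$$

**Proof:** Restrict to matrices $A$ with $X\subset\{|x|\le R\}$. Let $x^*(c)$ be the maximizer of $c$, and let $x_d^*$ be its chaos components in the variable $c$. By tameness,

$$\lim_{d_0\to\infty}\limsup_n\sum_{d>d_0}\|x_d^*\|_2^2=0.\tag{16}$$

Let $I$ be a deterministic interval of angles $\theta$ of length $\tau/\sqrt k$, with $\tau$ fixed. We identify $I$ with its shadow edges. Integration by parts gives

$$\Sigma(I)=\bigl[\dot c^Tx^*(c)\bigr]_{\partial I}+\int_Ic^Tx^*(c)\,d\theta.$$

Both terms are bounded in every $L^p$. On the $d$-th chaos of $(c,\dot c)$, rotation by $\theta$ differs from the identity by at most $d|\theta|$. So (16) makes the first term tend to zero. In every $L^p$, therefore,

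$$\Sigma(I)=\tau z_k/\sqrt k+o(1).\tag{17}$$

Let $F(c,\dot c)$ be vector-valued and a polynomial of degree at most $q$ in $\dot c$. Write $F_\theta$ for its rotation. For $|\theta|\le1$ we claim

$$|\mathrm E\langle F,F_\theta\rangle|\le4^q\,\mathrm E\langle F,P_{\theta^2/C}F\rangle,\tag{18}$$

where the semigroup acts on $c$ only.

To see this, note that rotation acts on the $d$-th chaos as the $d$-th tensor power of the $2\times2$ rotation $O_\theta$. With $K=\mathrm{diag}(1,\frac12)$ we have $\|KO_\theta K\|_{op}\le1-\theta^2/C$. The degree bound lets us write $J_dF=K^{\otimes d}\tilde F_d$ with $\|\tilde F_d\|_2\le2^q\|J_dF\|_2$. Summation over $d$ proves (18).

Apply (18) to

$$F=\sum_{\text{edges}}\ell(\text{edge})\,G(w,\zeta)\cdot(\text{surface measure of the normal cone}).$$

This is justified by smoothing in $c$, since for $\theta\ne0$ both sides integrate a smooth Gaussian kernel. For an even polynomial $f$ take

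$$G=\zeta^2\bigl(f(\zeta)-\mathrm E(Z^2f(Z))\bigr)\qquad\text{or}\qquad G=\zeta^2f(\zeta)\,ww^T.$$

In both cases $|\mathrm E_{\dot c}\langle G,G'\rangle|\le C_f(w^Tw')^2$ for any two edges. In the first case this holds because $G$ is even and centred.

The choice $G=ww^T$ gives the distributional derivative $\nabla x^*$. The kernel of $P_s$ is positive, so by (16)

$$\mathrm E\langle F,P_sF\rangle\le C_f\,\mathrm E\langle\nabla x^*,P_s\nabla x^*\rangle=C_f\sum_dd\,e^{-s(d-1)}\|x_d^*\|_2^2=o(k)\qquad(s\asymp1/k).$$

Put $Y(I):=\int_IF_\theta\,d\theta=\int_IG\zeta^{-2}d\Sigma$. Cut $I$ into $l$ equal parts $I_i$. We have just shown that $\mathrm E\langle Y(I_i),Y(I_j)\rangle\to0$ for non-adjacent parts. By Hölder's inequality, (9) and (17),

$$\mathrm E|Y(I_i)|^2\le C_f\bigl(\mathrm E\Sigma(I_i)^3\;\mathrm E\Sigma(I_i)\bigr)^{1/2}\le C_f\tau^2/l^2+o(1).$$

As $l$ is arbitrary, $Y(I)\to0$ in $L^2$.

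Now approximate $1/|\zeta|$ by even polynomials in $L^1(\zeta^2\varphi(\zeta)d\zeta)$. By (9), the resulting errors are small in mean. We obtain, in probability,

$$\ell(I)-\sqrt{2/\pi}\,\Sigma(I)\to0,\qquad\Bigl|\int_Iww^Td\ell\Bigr|^2=\int_I\int_I(w^Tw')^2\,d\ell\,d\ell'\to0.$$

By monotonicity and (17), these limits are locally uniform in $\tau$ for intervals with endpoint $0$. By (8), $\Sigma(\Gamma)\sim|t^*|$, which is tight. Hence the angles of $\Gamma$ are $O(k^{-1/2})$ in probability, and both limits carry over to $\Gamma$.

Finally, $\nu=\nu^*+o(1)$ on $\Gamma$. So $\int_\Gamma\rho^2d\ell\to0$, and $w$ may be replaced by $w^\circ$. □

**Proof of theorem 2:** By lemma 2, $\int_{\Gamma_0}\kappa(h,\rho)\,d\ell$ is $O(n)$ in $L^{5/2}$. In the bulk, lemmata 1 and 4 show that it equals

$$\kappa(h_k)\sqrt{2/\pi}\,|t^*|+o(n)=b_k\omega_k+o(n)$$

in probability, and hence in $L^2$. Lemma 3 now gives the decomposition. By taking conditional expectations, we may let $\Delta_k$ and $\Delta_k'$ be functions of $S_k-b_k\omega_k$. In this form the decomposition holds in the original coordinates as well.

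Let $\mathcal G_k$ be the $\sigma$-field of events invariant under the action of $O(k)$ on the first $k$ columns of $M$. These $\sigma$-fields decrease in $k$. The variables $S_k$ and $\omega_k$ are $\mathcal G_{k-1}$-measurable. Given $\mathcal G_k$, the direction of $x^k$ is uniform on the sphere. The claims about $\omega_k$ follow. □

Write $\Pi_k:=\mathrm E(\,\cdot\mid\mathcal G_k)$. Then $\bar S_k:=\Pi_kS_k$ is the average over $u$ of the number of vertices on $\Gamma$. We need it to higher accuracy than theorem 2 provides.

**Lemma 5:** *There are fields $V_k(M_k)$ with $\|V_k\|_2\lesssim n/\sqrt k$ such that all smooth $F(M_k)$ with $|F|\le1$ and $|\nabla F|\le\sqrt k$ satisfy*

$$\mathrm{Cov}(\bar S_k,F)-\mathrm E\langle V_k,\nabla F\rangle\lesssim\ln^2n+n/k.\tag{19}$$

*In the bulk, $V_k/\sqrt n$ is tame.*

**Proof:** We write $Y\simeq Y'$, *with field $V$*, if $\mathrm E((Y-Y')F)-\mathrm E\langle V,\nabla F\rangle$ obeys the bound in (19). We pass from $S_k$ to a constant in four steps. Then $V_k$ is the sum of the fields, with the constant factors that arise, averaged over $u$. Taking $F=1$ identifies the constant with $\mathrm E\bar S_k$ up to the allowed error.

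Let $\chi_0(h)$ be a smooth cutoff that equals $1$ for $|x|\le R$ and $0$ for $|x|\ge2R$. Put

$$\chi_1:=1\bigl(c^Tx\ge z_k/2,\ |v^Tx|\le2z_k,\ |t|\le\ln n\bigr),\qquad\chi:=\chi_0\chi_1.$$

By (8) and lemma 3, we may weight the points in (12) by $\chi$. By (7), on the part of $\Gamma$ where $\chi>0$,

$$\tan\theta\lesssim|\xi|/\sqrt k.\tag{20}$$

*a) From the count to the length.* Fix all data except $a=a_j$, and put $q:=|\rho h+a^Tw^\circ|$. By Rice's formula, the $j$-th count in (12) contributes

$$\tfrac12\int_{\Gamma^j}\chi\,h\varphi(h)\,\mathrm E_a(qF\mid a^T\nu=h)\,d\ell.$$

The variable $q$ does not depend on $a^T\nu$. So the identity $\Phi(h)f(h)=\int_{-\infty}^h(f\varphi+f'\Phi)$ gives

$$\varphi(h)\,\mathrm E_a(qF\mid a^T\nu=h)=\mathrm E_a\Bigl(1(\sigma_j>0)\,q\,\Bigl(\frac{\varphi(h)}{\Phi(h)}F+p_j\,\nu^T\nabla_aF\Bigr)\Bigr).$$

Apply (4) given $a^T\nu$. It replaces $qF$ by $(\mathrm E_aq)F+\tilde q\,w^{\circ T}\nabla_aF$, where $|\tilde q|\le1$. Now sum over $j$ and use (11). Each edge has $m-k+1$ slack rows, so $S_k\simeq\int_\Gamma\chi\,\kappa(h,\rho)\,d\ell$. The $j$-th row of the field is

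$$\tfrac12\int_{\Gamma^j}\chi\,1(\sigma_j>0)\,h\Bigl(p_j\,q\,\nu+\frac{\varphi(h)}{\Phi(h)}\tilde q\,w^\circ\Bigr)d\ell.\tag{21}$$

Since $\mathrm E_a(1(\sigma_j>0)p_j)\le2(1+h)\varphi(h)$, the integrand is bounded in $L^{5/2}(a)$, uniformly in $h$. By lemma 2, (21) is bounded in $L^{5/2}$. So the field has norm $O(\sqrt n)$.

In the bulk, apply lemmata 1 and 4 to $\Gamma^j$, which is independent of $a$.

- The term containing $w^\circ$ tends to zero.
- The factor $1(\sigma_j>0)hp_j\nu$ is continuous in $x$ as an element of $L^4(a)$. It may therefore be frozen at the end of $\Gamma^j$.
- By (4), $|\mathrm{Cov}_a(q,q')|\le|w^{\circ T}w'^\circ|$. Hence $\int q\,d\ell=\sqrt{2/\pi}\,\ell(\Gamma^j)+o(1)$.

The end of $\Gamma^j$ has $\sigma_j>0$ exactly when $j\notin B$, and then it equals $x^*$. After averaging over $u$, the field is thus a bounded deterministic multiple of $(p^*-\mathbf 1_B)\nu^{*T}$, up to $o(\sqrt n)$ in $L^2$.

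By lemma 2 ii), we may now replace $\kappa(h,\rho)$ by $\kappa(h)$.

*b) From the length to its projection.* Let $f(\zeta):=|\zeta|-\sqrt{2/\pi}\,\zeta^2$, which is even and has Gaussian mean zero. By (9),

$$\mathrm E\Bigl(F\int_\Gamma\chi\kappa\,\bigl(d\ell-\sqrt{2/\pi}\,d\Sigma\bigr)\Bigr)=\mathrm E_A\int d\mu\;\kappa\;\mathrm E_{\dot c}\int_\Theta\chi\,f(\zeta)\,F(c\cos\theta-\dot c\sin\theta,A)\,d\theta.$$

Define $f_1:=\varphi^{-1}\int_\zeta^\infty f\varphi$ and $f_2:=\varphi^{-1}\int_\zeta^\infty f_1\varphi$, where $\varphi^{-1}=1/\varphi(\zeta)$. Then $f_1$ is odd, $|f_1|\le C|\zeta|$ and $|f_2|\le C$. For $f_3:=f_1+\rho\xi f_2$ we compute

$$\delta_{\dot c}(f_3w^\circ)=(\zeta-\rho\xi)f_3-(1-\rho^2)\partial_\zeta f_3=f+O\bigl(\rho^2(1+|\zeta|+|\xi|)^C\bigr).$$

The remainder is covered by lemma 2 ii). Both $\Theta$ and $\chi$ depend on $\dot c$ only through $\xi$, which is constant in the direction $w^\circ$. Integration by parts therefore turns $fF$ into $-f_3\sin\theta\,w^{\circ T}\nabla_vF$.

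The region $|\zeta|<|\rho|$ has probability at most $|\rho|$, and there $|f_3|\le C|\rho|(1+|\xi|)$. By (20) and $|\nabla F|\le\sqrt k$, it too is covered by lemma 2 ii). On its complement, read (9) backwards. We get the field

$$-\int_\Gamma\chi\kappa\sin\theta\,\frac{f_3}{|\zeta|}\,1(|\zeta|\ge|\rho|)\,w^\circ\,d\ell$$

in the row $v$. Here $|f_3/\zeta|\le C(1+|\xi|)$. By (20) and lemma 2, the field is $\lesssim n/\sqrt k$ in $L^{5/2}$. In the bulk it is $o(\sqrt n)$ in $L^2$, by lemma 4 and the inequality

$$\Bigl|\int Gw^\circ d\ell\Bigr|^2\le\int G^2d\ell\cdot\Bigl(\iint(w^{\circ T}w'^\circ)^2d\ell\,d\ell'\Bigr)^{1/2}.$$

By (20), replacing $d\Sigma$ by $|dt|$ costs $\lesssim n/k$. With $K:=\sqrt{2/\pi}\,\chi_0\kappa$ we have reached

$$S_k\simeq\int_\Gamma\chi_1K(h)\,|dt|.$$

*c) Removing the fluctuation of $h$.* Fix $t\ne0$ and the set of rows tight at $x(t)$. Describe the data by the following coordinates:

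- $h$, $\nu$ and $z:=v^Tx(t)$;
- the components of $u$, $v$ and all $a_j$ orthogonal to $\nu$;
- the ratios $\Phi(a_j^T\nu)/\Phi(h)\in(0,1)$ of the slack rows.

Changing $h$ alone applies one linear map to $u$, $v$ and the tight rows. It therefore preserves $\theta$, $\chi_1$ and the event $x(t)\in\Gamma$. It moves $M_k$ with velocity $(z,p)\nu^T$, where $(z,p)$ is a column vector.

Apply the affine Blaschke–Petkantschin transformation to the $k$ points consisting of $u/t$ and the tight rows. This is the transformation behind Borgwardt's and Küfer's integral formulas. Its Jacobian is proportional to the volume of their simplex, which does not depend on $h$. So the conditional density of $h$ is proportional to

$$h\,\Phi(h)^{m-k+1}e^{-Lh^2/2},\qquad L:=k-1+t^2+z^2.\tag{22}$$

Put $\Psi(h):=Lh-(m-k+1)\varphi(h)/\Phi(h)$. Then $\Psi'\ge L$. Let $h_0(L)$ be the zero of $\Psi$. When $\chi_1=1$ we have $L\asymp k$, and hence

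$$1/C\le h_0\lesssim1,\qquad m\varphi(h_0)\lesssim k.$$

Under (22), $\sqrt k(h-h_0)$ is uniformly subgaussian and $\mathrm E(1/h)\le C$. The functions $K,K',K'',\Psi''$ are all $\lesssim k\,e^{(h_0+1)|h-h_0|}$. So $\Lambda(L):=K'(h_0)/\Psi'(h_0)\lesssim1$. Taylor's formula and integration by parts give

$$\mathrm E|K(h)-K(h_0)-\Lambda\Psi(h)|\lesssim1,\qquad\mathrm E(\Psi F)=\mathrm E(\partial_hF)+O(1).$$

Thus $\int_\Gamma\chi_1K(h)|dt|\simeq\int_\Gamma\chi_1K(h_0(L))|dt|$, with field

$$\int_\Gamma\chi_1\Lambda(L)\,(z,p)\nu^T\,|dt|.$$

Its norm is $\lesssim\sqrt n$. In the bulk, the functions $\Lambda$ are equicontinuous in $L/n$, and $x=x^*+o(1)$. After averaging over $u$, the field is a bounded deterministic multiple of $(z_k,p^*)\nu^{*T}$, up to $o(\sqrt n)$.

The derivative of $K(h_0(L))$ in $L$ is $-\Lambda h_0\lesssim1$. Put $L^*:=k+z^{*2}$. Concavity of $t\mapsto v^Tx(t)$ gives $0\le z^*-z\le|t^*\tan\theta|$. Under (8), inequality (20) then yields

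$$L-L^*\lesssim1+t^2+|t^*\xi|.$$

By lemma 2, we may replace the integral by $K(h_0(L^*))|t^*|$, cut off by $\chi_0(h^*)1(z^*\le2z_k)$. Averaging over $u$ turns $|t^*|$ into $\sqrt{2/\pi}/h^*$.

Repeat the argument at the vertex $x^*$, for the function

$$h\mapsto\sqrt{2/\pi}\,K(h_0(L^*))\,\chi_0(h)/h.$$

Formula (22) now holds with $m-k$ and $L^*$. The derivatives of the function are again $\lesssim k$. We get another field of the same form, and are left with a function $\Xi(z^*)$.

Since $dh_0/dL\lesssim1/k$, we have $\Xi'\lesssim\sqrt k$ on $[0,2z_k]$. Extend $\Xi$ by constants outside this interval. In the bulk, the functions $\Xi'/\sqrt n$ are equicontinuous in $z/\sqrt n$ on this interval.

*d) The optimal value.* The function

$$\tilde z:=\max_{|x|\le2R}\ \min_{y\ge0,\,|y|\le2R}\ \bigl(v^Tx+y^T(\mathbf 1-Ax)\bigr)$$

is $C$-Lipschitz in $M_k$. Outside a rare event it equals $z^*$ and has gradient $(1,-y^*)x^{*T}$. By (4), $\Xi(\tilde z)\simeq\mathrm E\,\Xi(\tilde z)$ with field

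$$\int_0^\infty e^{-s}P_s\bigl(\Xi'(\tilde z)\nabla\tilde z\bigr)\,ds,$$

whose norm is $\lesssim\sqrt k$.

All fields obey the claimed norm bound. By lemma 1, each of them, averaged over $u$ and divided by $\sqrt n$, is tame in the bulk. □

We now sum over the stages. The next lemma is an inequality of the type of Kipnis and Varadhan (1986), for the process that reveals one column at a time. It shows that summation compensates for the derivative in $\delta$.

**Lemma 6:** *Let $G_k$ be centred, square integrable, $O(k)$-invariant functions of $M_k$. Then*

$$\Bigl\|\sum_kG_k\Bigr\|_2^2\le12\sum_k\sum_{d\ge1}\Bigl(1+\frac kd\Bigr)\|J_dG_k\|_2^2.$$

**Proof:** It suffices to treat a single chaos $d$. An invariant element $G$ has a coefficient tensor $\psi(\mathbf i)$, indexed by words $\mathbf i\in\{1,\dots,k\}^d$ of column indices. Its values carry the row indices. Let $\psi_l$ be the restriction to words that contain the letter $k$ exactly $l$ times. Then $\psi_0$ represents $\mathrm E(G\mid M_{k-1})$.

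Take a word $\mathbf i$ without $k$, and a position $s$. Invariance under infinitesimal rotations of the columns $i_s$ and $k$ gives

$$\psi(\mathbf i)=\sum_{s'\ne s,\ i_{s'}=i_s}\psi(\mathbf i\text{ with $k$ in the positions }s,s').$$

Apply the Cauchy–Schwarz inequality, and sum over $\mathbf i$ and $s$. A word with two letters $k$, and $n_i$ letters $i<k$, receives the weight $2\sum_{i<k}(n_i+1)\le2(d+k)$. So $d|\psi_0|^2\le2(d+k)|\psi_2|^2$, which implies

$$\|G\|_2^2\le3(1+k/d)\,\|G-\mathrm E(G\mid M_{k-1})\|_2^2.\tag{23}$$

The functions $H_k:=\mathrm E(\sum_{l\ge k}G_l\mid M_k)$ are invariant. The differences $H_k-\mathrm E(H_k\mid M_{k-1})$ are martingale increments of $\sum G_k$. Hence (23) gives

$$\sum_k\frac{\|H_k\|_2^2}{3(1+k/d)}\le\Bigl\|\sum_kG_k\Bigr\|_2^2\le2\sum_k\mathrm E(G_kH_k).$$

Another application of the Cauchy–Schwarz inequality finishes the proof. □

Call a sequence of random variables *asymptotically Gaussian* if it is bounded in $L^2$ and all its weak limit points are centred normal laws, possibly degenerate. Put

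$$Y:=n^{-3/2}\sum_kb_k(\omega_k-\mathrm E\omega_k).$$

**Lemma 7:** *Let $U(M)$ be uniformly bounded fields with Lipschitz constant $o(1)$, and fix $s>0$. Then $Y+\delta P_sU$ is asymptotically Gaussian.*

**Proof:** Let $\mathcal A$ be any fixed finite linear combination of operators $P_t$, $t>0$. We first show that $\mathcal A\delta P_sU$ and $\mathcal AY$ are asymptotically Gaussian.

Put $W=P_sU$. Then $\|\nabla W\|_{op}=o(1)$. By Mehler's formula and Bessel's inequality, $|\nabla P_sU|\le C_s\sup|U|$ in the Hilbert–Schmidt norm. The same bound, applied to differences of translates of $U$, shows that $\nabla W$ has Lipschitz constant $o(1)$ in that norm. Thus

$$q:=|W|^2+\operatorname{tr}\bigl((\nabla W)^2\bigr)$$

is bounded, and its variance tends to zero by Poincaré's inequality.

For fixed real $\lambda$ and large $n$, the map $M\mapsto M+\lambda W$ is a diffeomorphism. The change of variables formula, as in Ramer (1974), gives

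$$1=\mathrm E\Bigl(\det(I+\lambda\nabla W)\,e^{-\lambda\langle M,W\rangle-\lambda^2|W|^2/2}\Bigr)=(1+o(1))\,\mathrm E\,e^{-\lambda\delta W-\lambda^2q/2}.$$

So all exponential moments of $\delta W$ are bounded, and $\mathrm Ee^{-\lambda\delta W}=e^{\lambda^2\mathrm Eq/2}+o(1)$. By (3), $\mathcal A\delta P_sU$ has the same form as $\delta W$. It is therefore asymptotically Gaussian.

The operators $P_t$ commute with $\Pi_k$. So the summands of $\mathcal AY$ are reversed martingale differences, with fourth moments $O(n^{-2})$. Their conditional variances are determined by the quantities

$$\Pi_k(P_t\omega_k\cdot P_{t'}\omega_k)=\mathrm E\bigl(k\,|e^T\nu^*(M_k')|\,|e^T\nu^*(M_k'')|\ \big|\ M_k\bigr).$$

Here $e$ is a uniform unit vector, and $M_k',M_k''$ are conditionally independent Ornstein–Uhlenbeck perturbations of $M_k$. In the bulk, replace $\nu^*$ by its Lipschitz approximation. The expression then has Lipschitz constant $o(1)$, so it concentrates. The terms with $k<\varepsilon n$ have total variance $O(\varepsilon)$. The martingale central limit theorem now applies to $\mathcal AY$.

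On centred functions, each $J_d$ is a limit of operators $\mathcal A$ in operator norm, by the Stone–Weierstrass theorem. Hence all $J_dY$ and $J_d\delta P_sU$ are asymptotically Gaussian.

The theorem of Peccati and Tudor (Nourdin and Peccati 2012, theorem 6.2.3) concerns finitely many sequences in fixed chaoses with convergent covariances. It states that they converge jointly to a normal vector if each of them has a normal limit. Passing to subsequences, we see that every finite chaos truncation of $Y+\delta P_sU$ is asymptotically Gaussian.

It remains to check that the chaos tails are uniformly small. For $\delta P_sU$ this follows from (3). For $Y$, orthogonality and rotational symmetry give

$$\|Y-P_tY\|_2^2\le\frac Cn\sum_k\mathrm E|\nu^*(M_k)-\nu^*(M_k')|^2,$$

where $M_k'$ is the perturbation at time $t$. By tameness, the upper limit of the right side tends to zero with $t$. □

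**Proof of theorem 1:** Theorem 2 gives

$$\mathrm ET\sim\sqrt{2/\pi}\sum_kb_k\sim\sqrt{2/\pi}\,\frac{m^2}\pi\int_{h_n}^\infty\varphi(h)^2dh,$$

which is iii). It also gives $\sum_k\|\Delta_k\|_2^2=o(n^3)$.

The variables $\Delta_k-\Pi_k\Delta_k$ are orthogonal. Therefore

$$T-\mathrm ET=n^{3/2}Y+\sum_k(\bar S_k-\mathrm E\bar S_k)+o_{L^1}(n^{3/2}).$$

Split each summand by means of $Q_k:=P_{1/k}$. Since $\Pi_k\omega_k$ is constant,

$$(I-Q_k)\bar S_k=(I-Q_k)\Pi_k\Delta_k+O_{L^1}(1).$$

We have $(1+k/d)(1-e^{-d/k})^2\le2$. So by lemma 6, these terms add up to $o_{L^1}(n^{3/2})$.

If $|G|\le1$, then $F=Q_kG$ is admissible in lemma 5. By duality,

$$\|Q_k(\bar S_k-\mathrm E\bar S_k)-Q_k\delta V_k\|_1\lesssim\ln^2n+n/k.$$

These errors add up to $O(n\ln^Cn)$. Thus

$$T-\mathrm ET=n^{3/2}Y+\sum_kQ_k\delta V_k+o_{L^1}(n^{3/2}).\tag{24}$$

By averaging, we may take $V_k$ to be $O(k)$-equivariant. The same holds for the bounded Lipschitz approximation $U_k$ of $V_k/\sqrt n$ in the bulk. Put $W_k:=\sqrt nP_sU_k$ for $k\ge\varepsilon n$, and $W_k:=0$ otherwise. Lemma 6, (3) and $(d+k)e^{-2d/k}\le k$ give

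$$\Bigl\|\sum_kQ_k\delta(V_k-W_k)\Bigr\|_2^2\le12\sum_kk\,\|V_k-W_k\|_2^2.$$

By lemma 5, the terms $k<\varepsilon n$ contribute at most $C\sqrt\varepsilon\,n^3$. By tameness, the others contribute an arbitrarily small multiple of $n^3$ when $s$ is small and $n$ is large. Furthermore,

$$n^{-3/2}\sum_kQ_k\delta W_k=\delta P_sU,\qquad U:=\frac1n\sum_{k\ge\varepsilon n}e^{-1/k}Q_kU_k,$$

where the fields are padded with zero columns. This $U$ satisfies the assumptions of lemma 7.

So $n^{-3/2}(T-\mathrm ET)$ is arbitrarily close in $L^1$ to asymptotically Gaussian sequences. It is therefore uniformly integrable, and all its limit points are centred normal laws. In particular $D_n=O(n^{3/2})$. Along a convergent subsequence, $D_n/n^{3/2}$ tends to the standard deviation of the limit. Both i) and ii) follow once we bound $D_n$ from below.

By rotational symmetry and scaling, $f_k:=\mathrm E(S_k\mid v)$ depends only on $|v_k|/|(v_1,\dots,v_k)|$. These ratios are independent. The inequalities of Jensen and of Marcinkiewicz and Zygmund give

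$$\mathrm E|T-\mathrm ET|\ge\frac1C\Bigl(\sum_{k\ge n/2}\bigl(\mathrm E|f_k-\mathrm Ef_k|\bigr)^2\Bigr)^{1/2}.$$

By lemma 1, the cosine of the angle between $x^k$ and $(v_1,\dots,v_k)$ is $\sqrt{1-\beta_k^2}+o(1)$. Given $v$ and this angle, the orthogonal part of $x^k$ has a uniform direction. Theorem 2 therefore yields

$$f_k=b_k\,\mathrm E_Z\Bigl|\sqrt{1-\beta_k^2}\;v_k+\beta_kZ\Bigr|+o_{L^1}(n).$$

For $k\ge n/2$ we have $b_k\asymp n$ and $\beta_k\le1-1/C$. So $\mathrm E|f_k-\mathrm Ef_k|\ge n/C$, and $D_n\ge n^{3/2}/C$. □

## References:

[1] Bach, E., Huiberts, S. (2025) *Optimal Smoothed Analysis of the Simplex Method.* arXiv:2504.04197.

[2] Bonnet, G., Dadush, D., Grupel, U., Huiberts, S., Livshyts, G. (2022) *Asymptotic Bounds on the Combinatorial Diameter of Random Polytopes.* arXiv:2112.13027.

[3] Borgwardt, K. H. (1982) *The Average Number of Pivot Steps Required by the Simplex-Method is Polynomial.* Z. Oper. Res. 26: 157–177.

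[4] Borgwardt, K. H. (1987) *The Simplex Method: A Probabilistic Analysis.* Springer, Berlin.

[5] Borgwardt, K. H. (1999) *A Sharp Upper Bound for the Expected Number of Shadow Vertices in LP-Polyhedra under Orthogonal Projection on Two-Dimensional Planes.* Math. Oper. Res. 24: 544–603.

[6] Golse, F., Lions, P.-L., Perthame, B., Sentis, R. (1988) *Regularity of the Moments of the Solution of a Transport Equation.* J. Funct. Anal. 76: 110–125.

[7] Kelner, J., Spielman, D. (2006) *A Randomized Polynomial-Time Simplex Algorithm for Linear Programming.* Proc. 38th STOC.

[8] Kipnis, C., Varadhan, S. R. S. (1986) *Central Limit Theorem for Additive Functionals of Reversible Markov Processes and Applications to Simple Exclusions.* Comm. Math. Phys. 104: 1–19.

[9] Küfer, K.-H. (1993) *On the Variance of the Number of Pivot Steps Required by the Simplex Algorithm.* Preprint Nr. 238, Universität Kaiserslautern. Journal version: ZOR 42 (1995): 1–24.

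[10] Nourdin, I., Peccati, G. (2012) *Normal Approximations with Malliavin Calculus.* Cambridge University Press.

[11] Ramer, R. (1974) *On Nonlinear Transformations of Gaussian Measures.* J. Funct. Anal. 15: 166–187.

[12] Shamir, R. (1987) *The Efficiency of the Simplex Method: A Survey.* Management Science 33.

[13] Spielman, D., Teng, S.-H. (2004) *Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time.* J. ACM 51: 385–463.

[14] Stojnic, M. (2024) *Exact Objectives of Random Linear Programs and Mean Widths of Random Polyhedrons.* arXiv:2403.03637.

[15] Thrampoulidis, C., Oymak, S., Hassibi, B. (2015) *Regularized Linear Regression: A Precise Analysis of the Estimation Error.* Proc. 28th COLT.

[16] Zhang, J., Li, S. (2026) *State Evolution and Universality of Iterated Linear Programs for the Binary Perceptron.* arXiv:2611.04294.
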